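# Hiding the Correlation Between Gaussian Databases by Appending Synthetic Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Two shuffled databases with $n$ users and $d$ Gaussian features of correlation $\rho$ can be recognized as correlated once $\rho^2d\to\infty$, long before their users can be matched. This paper asks whether the curator of one database, who knows the model but never sees the other database, can prevent this. For $\rho\to0$ and $\rho^2d\to\infty$, the answer changes sharply at
$$e\rho^2d\ln(1/\rho^2)=\ln n .$$
Below this threshold, the curator can publish every true record unchanged, together with $o(n)$ synthetic ones, so that the shuffled release is asymptotically independent of the other database. Above it, the correlation is detectable in every release of size $O(n)$ that retains a constant fraction of the true records. With $n^\beta$ edits, $\frac12<\beta<1$, the right side becomes $(2\beta-1)\ln n$, provided that $\rho^2d\gg\ln\ln n$. The padding scheme applies to every joint law with finite $\chi^2$-information: up to logarithmic factors, $\sqrt{nD}$ synthetic records cancel the $D$ leading canonical correlations. Sharp thresholds are also derived for binary features with fixed correlation.

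## 1 Introduction

Removing names from a database does not stop an attacker who holds correlated data about the same people [1]. The database alignment model [2, 3] quantifies when such an attacker can match individual users. K and Nazer [4] showed that a coarser attack succeeds much earlier. By comparing column sums, one can tell that two Gaussian databases describe the same group of people as soon as $\rho^2d\to\infty$, whereas matching requires $\rho^2d$ of order $\ln n$. The coarser attack can already be damaging, since it may reveal that a named customer list and an anonymous patient list cover the same group. The condition $\rho^2d\to\infty$ is now known to be optimal for growing $d$ [5, 6].

These results treat the curator as passive. This paper studies an active curator, who may insert or delete records before publication. The curator is *blind*: she does not have the attacker's database. Her goal is *unlinkability*, meaning that no test can tell whether her release is related to that database.

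The obvious defenses are inadequate. Appending $O(n)$ independent records from the population leaves the detection threshold where it was [6]. Balancing the column sums defeats the test of [4], but the attacker can turn to higher moments. Moreover, any synthetic record chosen to cancel a statistic is itself a function of the data and may leak.

We show that a small amount of padding can nevertheless defeat all tests at once, and we find where this stops being possible in the weakly correlated Gaussian model. The explanation is spectral. Without a defense, detection is governed by the sum of all squared nontrivial canonical correlations of a matched pair. A curator with $m$ edits can remove roughly the first $m^2/n$ terms of this sum. This holds for every joint law with finite $\chi^2$-information, and in the Gaussian and binary regimes treated below she can do no better.

### 1.1 Related Work

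Inference from unpaired samples goes back to the broken sample problem [7, 8]. The detection bounds of [4] were sharpened in [5] and extended to other distributions in [9]. The closest work is that of Jiao, Wu and Xu [6]. For a fixed joint law and equal sample sizes, they prove that detection is possible exactly when the $\chi^2$-information is infinite or the maximal correlation is one. They also settle the Gaussian thresholds for proportional sample sizes. Unknown linear dependence is treated in [10], and recent recovery results include [11, 12]. None of these models lets a party modify a database in response to its contents, and we know of no earlier threshold for that problem.

Releases that are independent of a hidden variable are studied under the name of perfect privacy [13, 14], including by redaction for Markov sources [15]. Dummy messages are used in the shuffle model of differential privacy [16], where the guarantee concerns a change in one user's data. Here the release must be nearly independent of an entire database. Our mechanism is also similar in spirit to a sampling corrector [17].

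The achievability proof borrows the soft local time construction of Popov and Teixeira [18] and a variant of Lewis's change of density [19]. Its feedback recursion is modeled on the Schalkwijk–Kailath scheme [20]. The converse combines averages of singular functions, as in [6], with a device from robust statistics [21]: search for a well-behaved sample near the observed one.

### 1.2 Outline

Section 2 defines the model and Section 3 states the results. Section 4 constructs and analyzes the padding mechanism. Section 5 gives tests that withstand every mechanism within the budget. The appendices contain the supporting lemmas and the binary calculation.

## 2 Problem Statement

**Notation.** We write $[n]=\{1,\dots,n\}$, $S_n$ for its permutations, and $x_\pm=\max\{\pm x,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences. Multisets are identified with counting measures. Their size, union, intersection and symmetric difference are $|\mu|$, $\mu+\mu'$, $\mu\cap\mu'$ and $\mu\triangle\mu'$.

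Given a probability measure $Q$ and an integrable $f\ge0$, let $\mathrm{Poi}(f)$ be a Poisson point process with intensity $f\,dQ$. If $f$ is random, the process is drawn conditionally on $f$. We use the standard bounds
$$d_{\rm TV}(\mathrm{Poi}(f),\mathrm{Poi}(f'))\le\min\big\{\|f-f'\|_1,\ \|\sqrt f-\sqrt{f'}\|_2\big\}.\tag{1}$$
We also use Bernstein's inequality [22]. A sum of independent centered variables, each at most $B$ and with total variance at most $B'$, exceeds $\sqrt{2B'x}+Bx$ with probability at most $e^{-x}$.

### 2.1 Probabilistic Database Model

Let $P_{XY}$ be a known law on standard Borel spaces $\mathcal X\times\mathcal Y$, with marginals $P$ and $Q$. The attacker holds $X^n=(X_1,\dots,X_n)$ and the curator holds $Y^n=(Y_1,\dots,Y_n)$. The hypotheses are
$$H_0:\ (X^n,Y^n)\sim P^{\otimes n}\otimes Q^{\otimes n},\qquad H_1:\ (X_i,Y_{\sigma_i})_{i\in[n]}\overset{\rm iid}\sim P_{XY}\ \text{ for some }\sigma\in S_n,$$
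with laws $\mathbb P_0$ and $\mathbb P_{1|\sigma}$.

We assume that $L=dP_{XY}/d(P\otimes Q)$ exists and is square integrable. It then has a singular value decomposition
$$L(x,y)=\sum_{j\ge0}\lambda_jg_j(x)h_j(y),\qquad 1=\lambda_0\ge\lambda_1\ge\cdots\ge0,\quad g_0=h_0=1 .$$
The $\lambda_j$ are the canonical correlations. Define the tail
$$\tau_D=\sum_{j\ge D}\lambda_j^2,$$
so that $\tau_1$ is the $\chi^2$-information.

In the *Gaussian model*, a matched pair consists of $d$ independent pairs of standard normal variables with correlation $\rho$. By Mehler's formula, the canonical correlations are $|\rho|^k$ with multiplicity $\binom{d+k-1}{k}$, for $k\ge0$.

In the *binary model*, $Y$ is uniform on $\{\pm1\}^d$, and $X$ is obtained by flipping each bit independently with probability $(1-\rho)/2$. The singular functions are the parities, and a parity of $k$ bits has canonical correlation $\rho^k$.

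### 2.2 Release Mechanisms

Let $\mathbf Y$ be the multiset of the curator's records. A *mechanism* is a Markov kernel that maps $Y^n$ to a finite multiset $\mathbf Z$ in $\mathcal Y$. In particular, $\mathbf Z$ and $X^n$ are conditionally independent given $Y^n$. The *cost* of a mechanism is $\mathbb E|\mathbf Z\triangle\mathbf Y|$, the expected number of insertions and deletions. A *padding mechanism* always satisfies $\mathbf Z\supseteq\mathbf Y$.

### 2.3 Detection

The attacker knows the mechanism and applies a test $\phi(X^n,\mathbf Z)\in\{0,1\}$. The minimax risk under a given mechanism is
$$R^*=\inf_\phi\Big(\mathbb P_0\{\phi=1\}+\max_{\sigma\in S_n}\mathbb P_{1|\sigma}\{\phi=0\}\Big).$$
The curator succeeds if $R^*\to1$, and the attacker succeeds if $R^*\to0$. All limits are taken as $n\to\infty$, and the parameters may depend on $n$.

## 3 Main Results

The first two theorems locate the threshold in the Gaussian model.

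**Theorem 1 (Gaussian Achievability).** *Suppose that $\rho\to0$ and $\rho^2d\to\infty$. Fix $\delta\in(0,1)$.*

*(a) If $e\rho^2d\ln(1/\rho^2)\le(1-\delta)\ln n$, then a padding mechanism of cost at most $n/(\rho^2d)=o(n)$ attains $R^*\to1$.*

*(b) Fix $\beta\in(\frac12,1)$ and suppose also that $\rho^2d/\ln\ln n\to\infty$. If $e\rho^2d\ln(1/\rho^2)\le(1-\delta)(2\beta-1)\ln n$, then a padding mechanism of cost at most $n^\beta$ attains $R^*\to1$.*

**Theorem 2 (Gaussian Converse).** *Suppose that $\rho\to0$ and $\rho^2d\to\infty$. Fix $\delta\in(0,1)$.*

*(a) Fix $\varepsilon\in(0,1)$. If $e\rho^2d\ln(1/\rho^2)\ge(1+\delta)\ln n$, then $R^*\to0$ for every mechanism that satisfies $|\mathbf Z\cap\mathbf Y|\ge\varepsilon n$ and $|\mathbf Z|\le n/\varepsilon$ with probability tending to one.*

*(b) Fix $\beta\in(\frac12,1)$. If $e\rho^2d\ln(1/\rho^2)\ge(1+\delta)(2\beta-1)\ln n$, then $R^*\to0$ for every mechanism of cost at most $n^\beta$.*

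Parts (a) describe an all-or-nothing transition. Below the threshold, $o(n)$ insertions suffice. Above it, even replacing 99% of the records does not help. The table compares these thresholds with the known ones, for $\rho\to0$ and under the assumptions stated above.

| Attacker's task | Threshold on $\rho^2d$ |
|---|---|
| Detection, no defense [4, 5, 6] | $\rho^2d\to\infty$ |
| Detection against $n^\beta$ edits | $\dfrac{(2\beta-1)\ln n}{e\ln(1/\rho^2)}$ |
| Detection when a constant fraction of records is retained | $\dfrac{\ln n}{e\ln(1/\rho^2)}$ |
| Almost exact recovery, no defense [11, 12] | $2\ln n$ |
| Exact recovery, no defense [3] | $4\ln n$ |

Theorem 1 follows from a non-asymptotic bound that holds for every law in Section 2.1.

**Theorem 3 (General Achievability).** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $D\ge1$ and $C_0\sqrt{nD}\ln^2n\le m\le n$. Then there is a padding mechanism of cost at most $m$ such that, for every $\sigma$, the laws of $(X^n,\mathbf Z)$ under $\mathbb P_0$ and $\mathbb P_{1|\sigma}$ are within total variation distance*
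$$C\sqrt{\tau_D}\,\ln\frac{2n}{m}+\frac Cn .$$
*In particular, $1-R^*$ is at most this quantity.*

The next theorem shows that the scaling $m\approx\sqrt{nD}$ cannot be improved on finite alphabets when the singular functions are evenly spread.

**Theorem 4 (Finite-Alphabet Converse).** *Let $\mathcal Y$ be finite. Suppose that $\sum_{j=1}^Ng_j^2\le AN$ and $\sum_{j=1}^Nh_j^2\le AN$ pointwise, for a fixed $A\ge1$. If*
$$N\ln N\le n,\qquad N\lambda_N^2\to\infty,\qquad m\ln(n|\mathcal Y|)=o(\sqrt{nN}),$$
*then $R^*\to0$ for every mechanism of cost at most $m$.*

Let $H$ be the binary entropy function in nats. For $0<\rho<\frac12$, let $t_\rho\in(0,\frac12)$ solve $H(t)=t\ln(1/\rho^2)$. For $\rho\ge\frac12$, let $t_\rho=\frac12$.

**Corollary 1 (Binary Features).** *Fix $\rho,\delta\in(0,1)$ and $\beta\in(\frac12,1)$ in the binary model. If $dH(t_\rho)\le(1-\delta)(2\beta-1)\ln n$, then a padding mechanism of cost at most $n^\beta$ attains $R^*\to1$. If $dH(t_\rho)\ge(1+\delta)(2\beta-1)\ln n$, then $R^*\to0$ for every mechanism of cost at most $n^\beta$.*

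**Remark 1.** The binary threshold is constant for $\rho\ge\frac12$. To first order, an attacker whose copy has a quarter of its bits flipped is as hard to defeat as one whose copy is nearly perfect.

**Remark 2.** If $\rho^2\le n^{-a}$ for a fixed $a>0$, then Theorem 2(a) applies whenever $\rho^2d\to\infty$. In that regime the threshold of [4] survives all the defenses covered by the theorem. If instead $d=(\ln n)^a$ with $a>1$, padding raises the threshold on $\rho^2d$ to $(1+o(1))\ln n/(e(a-1)\ln\ln n)$.

**Remark 3.** We do not determine the sharp Gaussian threshold when $\rho$ stays away from zero, although Theorem 3 still gives a sufficient condition there. Our tests involve a search and are not claimed to be computationally efficient.

## 4 Achievability

The proof of Theorem 3 has two steps. We first describe a reference padding that uses $X^n$ and turns $\mathbf Y$ into an approximate Poisson process with a fixed intensity. This padding depends on $X^n$ only through one element of a $D$-dimensional space. We then show that a blind feedback mechanism simulates a post-processing of the reference padding without knowing that element.

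The mechanism ignores the order of the records, so we work under $\mathbb P_{1|\mathrm{id}}$. We may assume that $\tau:=\tau_D\le1$ and, after lowering $D$ if necessary, that $\lambda_{D-1}>0$. The hypothesis on $m$ gives $D\le n$. Set $V=\mathrm{span}\{h_0,\dots,h_{D-1}\}$. Integrals and norms in this section are with respect to $Q$.

### 4.1 The Mechanism

The first lemma, proved in Appendix A, removes the need for any boundedness assumption on $V$.

**Lemma 1 (Change of density).** *There are a function $\nu\ge1$ with $\int\nu\le2$ and a basis $u_1,\dots,u_D$ of $V$ that is orthonormal in $L^2(Q/\nu)$ and satisfies $\sum_ju_j^2\le D\nu^2$.*

Define $K(y,z)=\sum_ju_j(y)u_j(z)/\nu(z)$. For a finite signed measure $\mu$, let $K\mu=\int K(\cdot,z)\,\mu(dz)\in V$. For a function $f$, let $Kf=K(fQ)$. Lemma 1 gives
$$Kf=f\ \ (f\in V),\qquad|K(y,z)|\le D\nu(y),\qquad\int K(y,z)^2\nu(z)\,Q(dz)\le D\nu(y)^2.\tag{2}$$

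Choose the parameters
$$T=\lceil2\log_2n\rceil,\qquad p_t=\frac{2^t}{2^{T+1}-1},\qquad b=\frac m4\,\nu,\qquad c=\frac{m}{8(T+1)}\,\nu .$$
For a function $a$, let $[a]$ be its pointwise truncation to $[-c,c]$. The curator proceeds as follows.

1. Assign each record independently to batch $t\in\{0,\dots,T\}$ with probability $p_t$. Call the batches $\mathbf Y_t$.
2. Draw $a_0=\sum_j\zeta_ju_j$, where the $\zeta_j$ are i.i.d. standard normal.
3. For $t=0,\dots,T$, draw synthetic records $\mathbf F_t=\mathrm{Poi}(I_t)$ with $I_t=p_tb+c+[a_t]$. Set $\mathbf Z_t=\mathbf Y_t+\mathbf F_t$ and update
$$a_{t+1}=2a_t-2K\big(\mathbf Z_t-(p_t(n+b)+c)Q\big).\tag{3}$$
4. Release $\mathbf Z=\sum_t\mathbf Z_t$.

This is a padding mechanism, and its cost is at most $\int b+2(T+1)\int c\le m$.

To control the truncation, let
$$s=\nu\sqrt{nD},\qquad \operatorname{exc}(f)=\int(|f|-c/2)_+ .$$
Call a random function $f$ *light* if $\mathbb E\exp(|f(y)|/(Cs(y)))\le2$ for every $y$, with an absolute constant $C$. A sum of a bounded number of light functions is light. By the moment form of Bernstein's inequality [22], a centered sum of independent terms $f_i$ is light if $\sum_i\mathbb E|f_i|^q\le q!\,(Cs)^q$ for all integers $q\ge2$. The same is true of a centered Poisson integral whose integrand is $O(s)$ and whose variance is $O(s^2)$.

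We have $c\ge(C_0/48)\,s\ln n$ and $\int s\le2n$. Using $x_+\le e^x$ and taking $C_0$ large enough, every light function below satisfies
$$\mathbb E\operatorname{exc}(f)\le n^{-10}.\tag{4}$$

### 4.2 A Reference Padding

The following consequence of the soft local time construction [18] is proved in Appendix A.

**Lemma 2.** *Let $\Lambda\in L^1(Q)$, and let $\ell_1,\dots,\ell_k$ be probability densities. Let $Y_i\sim\ell_iQ$ and $\xi_i\sim\mathrm{Exp}(1)$ all be independent, and put $G=\sum_i\xi_i\ell_i$. Then*
$$d_{\rm TV}\big(\{Y_1,\dots,Y_k\}+\mathrm{Poi}((\Lambda-G)_+),\ \mathrm{Poi}(\Lambda_+)\big)\le\mathbb E\int(\Lambda-G)_- .$$

Given $X^n$, the records $Y_i$ are independent with densities $\ell_i=L(X_i,\cdot)$. Write
$$\ell_i=v_i+r_i,\qquad v_i=\sum_{j<D}\lambda_jg_j(X_i)h_j\in V .$$
The pairs $(v_i,r_i)$ are i.i.d., with $\mathbb Ev_i=1$, $\mathbb Er_i=0$ and $\mathbb E\|r_i\|_2^2=\tau$.

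Take independent $\xi_i\sim\mathrm{Exp}(1)$. For $I\subseteq[n]$, define $\Delta_I=\sum_{i\in I}(1-\xi_iv_i)\in V$, and let $\Delta=\Delta_{[n]}$. The reference padding is
$$\mathbf W=\mathbf Y+\mathrm{Poi}((b+\Delta)_+).$$

We first bound the functions $\Delta_I$. The event $\mathcal G=\{\max_i\|r_i\|_2^2\le n\}$ depends only on $X^n$, and $\mathbb P(\mathcal G^c)\le\tau$. By (2), $v_i=K\ell_i-Kr_i$, where
$$|K\ell_i|\le D\nu,\qquad\mathbb E(K\ell_i)^2\le\mathbb EK(\cdot,Y_i)^2\le D\nu^2,\qquad|Kr_i|\le\sqrt D\,\nu\|r_i\|_2 .$$
Hence $\mathbb Ev_i^2\le4D\nu^2$.

The truncated function $\bar v_i=v_i\mathbf 1\{\|r_i\|_2^2\le n\}$ satisfies $|\bar v_i|\le2s$. By Cauchy–Schwarz, it also satisfies $|\mathbb E\bar v_i-1|\le2s/n$. Since $\sum_i\mathbb E|\xi_i\bar v_i|^q\le q!\,(2s)^q$, the sum $\sum_{i\in I}(1-\xi_i\bar v_i)$ is light. It equals $\Delta_I$ on $\mathcal G$, so
$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{exc}(\Delta_I)]\le n^{-10}\qquad\text{for every }I\subseteq[n].\tag{5}$$

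**Lemma 3.** $\ \mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\mathbf W\mid X^n),\mathrm{Poi}(n+b)\big)\le C\sqrt\tau\ln(2n/m)+C/n$.

*Proof.* We introduce the true records in blocks of decreasing size. The Poisson points that stand in for later blocks mask the residuals $r_i$ of the current block.

Put $n_0=n$. Let $n_j=\lfloor n_{j-1}/2\rfloor$ if $n_{j-1}>m$, and $n_j=0$ otherwise. The sequence reaches zero at some $J\le2+\log_2(n/m)$. Define
$$\Lambda_j=n_j+b+\Delta_{(n_j,n]},\qquad\mathbf W_j=\{Y_i:i>n_j\}+\mathrm{Poi}((\Lambda_j)_+).$$
Then $\mathbf W_0=\mathrm{Poi}(n+b)$ and $\mathbf W_J=\mathbf W$.

Fix $j\ge1$. Set $I=(n_j,n_{j-1}]$, $\theta=n_j+m/8$ and $r=\sum_{i\in I}\xi_ir_i$. Then
$$|I|\le8\theta,\qquad\mathbb E\|r\|_2^2=2|I|\tau\le16\theta\tau,\qquad\Lambda_{j-1}-\sum_{i\in I}\xi_i\ell_i=\Lambda_j-r .$$
Let $\pi=(\theta-\Lambda_j)_+$. Since $b-m/8\ge b/2\ge c/2$, we have $\int\pi\le\operatorname{exc}(\Delta_{(n_j,n]})$.

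Consider the intermediate process
$$\mathbf W'=\{Y_i:i>n_j\}+\mathrm{Poi}((\Lambda_j-r)_+).$$
Apply Lemma 2 conditionally on $X^n$ and $(\xi_i,Y_i)_{i>n_{j-1}}$. Given $X^n$, the distance between $\mathbf W'$ and $\mathbf W_{j-1}$ is at most the conditional expectation of
$$\int(\Lambda_j-r)_-\le\int\pi+\int(|r|-\theta)_+\le\int\pi+\frac{\|r\|_2^2}{4\theta}.$$

To compare $\mathbf W'$ with $\mathbf W_j$, add $\pi$ to both $\Lambda_j$ and $\Lambda_j-r$. This changes each intensity by at most $\int\pi$ in $L^1$. Because $\Lambda_j+\pi\ge\theta$, the square roots of the new intensities differ pointwise by at most $|r|/\sqrt\theta$. By (1), the distance given $X^n$ is at most the conditional expectation of $2\int\pi+\|r\|_2/\sqrt\theta$.

Multiply both bounds by $\mathbf 1_{\mathcal G}$, take expectations and use (5). Step $j$ contributes at most $3n^{-10}+4\tau+4\sqrt\tau$. Summing over $j$ and adding $\mathbb P(\mathcal G^c)$ proves the lemma. ∎

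### 4.3 Simulation by Feedback

Define a randomized map $\mathcal P$ on finite multisets. It splits its input into batches with probabilities $p_t$, and draws $\tilde a_0$ with the law of $a_0$. It forms $\mathbf Z_t$ by adding $\mathrm{Poi}((c+\tilde a_t)_+)$ to batch $t$, updates $\tilde a_t$ by the rule (3), and outputs $\sum_t\mathbf Z_t$. The map $\mathcal P$ does not use $X^n$.

**Lemma 4.** $\ \mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\mathbf Z\mid X^n),\mathrm{Law}(\mathcal P(\mathbf W)\mid X^n)\big)\le\tau+C/n$.

*Proof.* We first show that the curator's state rarely needs truncation. Since $Ka_t=a_t$, equation (3) can be rewritten as
$$a_{t+1}=-2K(\mathbf Y_t-np_tQ)-2K(\mathbf F_t-I_tQ)+2K(a_t-[a_t]).$$
The records $Y_i$ are marginally i.i.d. with law $Q$, so the first term is light by (2). The second is light conditionally on the past, by (2) and the bound $I_t\le n\nu$. The third is at most $2D\nu\operatorname{exc}(a_t)$ in absolute value.

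Thus $a_{t+1}\mathbf 1\{\operatorname{exc}(a_t)\le1\}$ is light. So is $a_0$, which is Gaussian with variance at most $D\nu^2$. By (4) and induction,
$$\mathbb E\min\{1,\operatorname{exc}(a_t)\}\le(t+1)n^{-10}.\tag{6}$$

Now run $\mathcal P$ on $\mathbf W$, and consider the shifted state
$$a_t'=\tilde a_t+p_t\Delta .$$
Because $p_{t+1}=2p_t$, the sequence $a'_t$ also obeys (3). Condition on $X^n$, on the $\xi_i$, and on the true records and their batch labels. Given the past, the points of $\mathbf Z_t$ other than the true records form a Poisson process with intensity
$$I_t'=p_t(b+\Delta)_++(c+a_t'-p_t\Delta)_+ .$$
Without the positive parts, $\Delta$ would cancel from this expression. More precisely, if $a'_t=a_t$, then
$$|I_t'-I_t|\le p_t(b+\Delta)_-+(c+a_t-p_t\Delta)_-+(|a_t|-c)_+ ,$$
and therefore
$$\|I_t'-I_t\|_1\le2\operatorname{exc}(\Delta)+2\operatorname{exc}(a_t).\tag{7}$$

The only other dependence on $\Delta$ is the initial shift $p_0\Delta$. The coefficient vector of $\Delta$ in the basis $(u_j)$ has norm at most $\|\Delta\|_2$. We can therefore couple the Gaussian initial states so that $a_0'=a_0$ except with probability $p_0\|\Delta\|_2$. Since $p_0\le n^{-2}$ and $\mathbb E\|\Delta\|_2^2\le2nD\le2n^2$, this probability averages to at most $2/n$.

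Continue the coupling one batch at a time, using (1) and (7). Equal states and equal batch outputs produce equal next states by (3). By (5) and (6), the total failure probability is at most
$$\frac2n+\mathbb P(\mathcal G^c)+C(T+1)^2n^{-10}.$$
The two runs share $X^n$, so this proves the claim. ∎

*Proof of Theorem 3.* By Lemmas 3 and 4 and data processing, $\mathrm{Law}(\mathbf Z\mid X^n)$ is, on average, within $C\sqrt\tau\ln(2n/m)+C/n$ of the fixed law of $\mathcal P(\mathrm{Poi}(n+b))$. By convexity, so is the marginal law of $\mathbf Z$, which is the same under both hypotheses. The triangle inequality completes the proof. ∎

*Proof of Theorem 1.* Write $\gamma=\rho^2d$. Let $\alpha=1$ in part (a) and $\alpha=2\beta-1$ in part (b). Set
$$k=\left\lfloor\frac{(1-\delta/2)\,\alpha\ln n}{\ln(1/\rho^2)}\right\rfloor .$$
The hypothesis gives $k+1\ge(1+\delta/2)e\gamma$.

Let $D$ count the singular functions of degree at most $k$. Apply the identity $\sum_j\binom{d+j-1}{j}x^j=(1-x)^{-d}$ at $x=e\rho^2$. Since $(1-e\rho^2)^{-d}=e^{(1+o(1))e\gamma}$, for large $n$ we obtain
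$$\tau_D\le e^{-k}(1-e\rho^2)^{-d}\le e^{-\delta\gamma},\qquad D\le(e\rho^2)^{-k}(1-e\rho^2)^{-d}\le\rho^{-2k}\le n^{(1-\delta/2)\alpha}.$$

For (a), note that $\gamma\le\ln n$. Theorem 3 therefore applies with $m=n/\gamma$, and $e^{-\delta\gamma/2}\ln(2\gamma)\to0$. For (b), it applies with $m=n^\beta$, and $e^{-\delta\gamma/2}\ln n\to0$ by the additional assumption. ∎

## 5 Converse

The attacker uses a family of singular functions that is too large for the curator to cancel. He replaces $\mathbf Z$ by a multiset whose feature sum has a typical norm, and correlates that sum with his own. We begin with finite alphabets, where the argument is shortest.

*Proof of Theorem 4.* The assumptions force $N\to\infty$. Let $h=(h_1,\dots,h_N)$, $S(\mu)=\sum_{z\in\mu}h(z)$ and $f(z)=\langle S(\mathbf Y),h(z)\rangle$. The following statements hold with probability tending to one.

First, $\|S(\mathbf Y)\|^2=(1+o(1))nN$. Indeed, its diagonal part has mean $nN$ and variance at most $AnN^2$. Its off-diagonal part has mean zero and variance at most $2n^2N$.

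Second, $\|f\|_\infty=O(\sqrt{nN}\ln(n|\mathcal Y|))$. This follows from Bernstein's inequality and a union bound over $z$. The summands of $f(z)$ are centered, their absolute values and variances are at most $AN$, and $N\le n$.

Third, with $g=(g_1,\dots,g_N)$, the matrix $\sum_j\mathbb E[g(X)g(X)^{\mathsf T}\mid Y=Y_j]$ has norm at most $e^2An$. Here we use the matrix Chernoff bound [23]. For independent positive semidefinite $N\times N$ matrices of norm at most $B$ whose means sum to $n\mathbf I_N$, the sum has norm at least $qn$ with probability at most $N(e/q)^{qn/B}$, for $q\ge e$. Take $B=AN$ and $q=e^2A$.

Choose $m'$ with $m=o(m')$ and $m'\ln(n|\mathcal Y|)=o(\sqrt{nN})$. The attacker selects $\mu$ with $|\mu\triangle\mathbf Z|\le m'$ and $\|S(\mu)\|^2\le2nN$, and sets $S=S(\mu)$. If no such $\mu$ exists, he sets $S=0$. By Markov's inequality, $\mathbf Y$ is a valid choice with probability tending to one. In that case,
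$$\langle S,S(\mathbf Y)\rangle\ge\|S(\mathbf Y)\|^2-2m'\|f\|_\infty\ge nN/2 .$$

He declares $H_1$ if
$$\sum_{i=1}^n\sum_{j=1}^N\frac{\lambda_N}{\lambda_j}S_j\,g_j(X_i)\ge\frac{\lambda_NnN}4 .$$
Condition on $(Y^n,\mathbf Z)$, so that the $X_i$ are independent. Under $H_0$, the statistic has mean zero and variance at most $2n^2N$. Under $H_1$, it has mean $\lambda_N\langle S,S(\mathbf Y)\rangle$ and, by the third statement, variance $O(n^2N)$. Chebyshev's inequality gives risk $O(1/(N\lambda_N^2))+o(1)$. ∎

### 5.1 Spherical Harmonics

Gaussian singular functions are unbounded, so the curator could exploit records of large norm. We therefore use only the directions of the released records. We also choose a kernel that is nearly nonnegative, which limits the damage an inserted record can do.

Assume the hypotheses of Theorem 2. Let $\alpha=1$ in part (a) and $\alpha=2\beta-1$ in part (b). Put
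$$k_0=\frac{\alpha\ln n}{\ln(1/\rho^2)},\qquad\eta=1+\frac\delta3 .$$
Let $k$ be the largest even integer not exceeding $\min\{e\rho^2d/\eta,\ \max(2k_0,\ln\ln n)\}$. Since $(1+\delta)/\eta\ge1+\delta/2$, we have $k\to\infty$, $k=o(\ln n)$, and eventually $k\ge\eta k_0$.

The attacker keeps only the first $\lceil\eta k/(e\rho^2)\rceil\le d$ features, and from now on $d$ denotes this number. The discarded features are independent of the retained ones, so the curator's map induces a mechanism on the retained features that obeys the same constraints. We now have $k=o(d)$, $\rho^2d=O(k)$ and $d/\ln n\to\infty$.

We use standard facts about spherical harmonics [24]. The space of harmonics of degree $k$ has dimension $N$ between $\binom{d+k-2}{k}$ and $\binom{d+k-1}{k}$. Stirling's formula gives $N=(ed/k)^ke^{o(k)}$, so for large $n$,
$$\rho^{2k}N=\eta^ke^{o(k)},\qquad N\ge n^{\alpha\eta},\qquad e^k\,d\,\ln n=N^{o(1)}.\tag{8}$$

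Let $\Phi(z)\in\mathbb R^N$ be an orthonormal basis of this space evaluated at $z/\|z\|$, with an arbitrary direction assigned to $z=0$. The addition theorem states that
$$\langle\Phi(z),\Phi(z')\rangle=N\,G_k(\cos\angle(z,z')),$$
where $G_k$ is the Gegenbauer polynomial normalized by $G_k(1)=1$. It satisfies $|G_k|\le1$ on $[-1,1]$.

Define
$$\omega(y)=\frac{\|y\|^k}{(\mathbb E\|Y\|^{2k})^{1/2}},\qquad\Psi(y)=\omega(y)\Phi(y).$$
The coordinates of $\Psi$ are homogeneous harmonic polynomials, and they are orthonormal under the Gaussian measure. The mean value property gives
$$\mathbb E[\Psi(X)\mid Y]=\rho^k\Psi(Y).\tag{9}$$

Finally, put
$$S(\mu)=\sum_{z\in\mu}\Phi(z),\qquad f(z)=\sum_{j=1}^n\langle\Psi(Y_j),\Phi(z)\rangle,\qquad\bar L=\frac1n\sum_{j=1}^nL(\cdot,Y_j).$$
The next lemma is proved in Appendix B.

**Lemma 5.** *There are deterministic $w=e^{o(k)}\ge1$ and $M=\sqrt{nN}\,N^{o(1)}$ such that, with probability tending to one:*

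1. *$\|S(\mathbf Y)\|^2<knN$ and $\|\bar L-1\|_{L^2(P)}\le3^{-k}$;*
2. *$\sum_jf(Y_j)\ge nN/(2w)$;*
3. *$f(z)\ge-M$ for every $z$;*
4. *$N/w-M\le f(Y_j)\le M+3wN\ln n$ for every $j$.*

### 5.2 The Test

*Proof of Theorem 2.* Call a multiset $\mu$ *admissible* if $|\mu|=n$ and $\|S(\mu)\|^2<knN$. We work on the event of Lemma 5, on which $\mathbf Y$ is admissible. We will construct from $\mathbf Z$ a multiset $\mu$ such that
$$\|S(\mu)\|^2=O(knN)\ \text{ always},\qquad\sum_{z\in\mu}f(z)=\Omega(nN/w)\ \text{ with probability }1-o(1).\tag{10}$$
The implied constants may depend on $\varepsilon$. Admissibility is an open condition, so points not taken from $\mathbf Z$ can be chosen from a fixed countable dense set. This makes all selections below measurable.

*Construction for (b).* Let $m'=n^\beta\ln n$. Choose an admissible $\mu$ with $|\mu\triangle\mathbf Z|\le m'$, or the empty multiset if there is none. With probability $1-o(1)$, we have $|\mathbf Y\triangle\mathbf Z|\le m'$, and hence $|\mu\triangle\mathbf Y|\le2m'$. Items 2–4 of Lemma 5 give
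$$\sum_{z\in\mu}f(z)\ge\frac{nN}{2w}-2m'(M+3wN\ln n).$$
By (8) and $\alpha=2\beta-1$, we have $m'M=o(nN/w)$. Also $m'w^2\ln n=o(n)$, because $w=n^{o(1)}$. This proves (10).

*Construction for (a).* If $|\mathbf Z|>n/\varepsilon$, let $\mu$ be empty. Otherwise, repeatedly find an admissible multiset that shares at least $\varepsilon n/2$ points with what remains of $\mathbf Z$, and remove the shared points from $\mathbf Z$. Stop when no such multiset exists. There are at most $2/\varepsilon^2$ rounds. Let $\mu$ be the union of the admissible multisets found. The triangle inequality gives the norm bound in (10).

At termination, $\mathbf Y$ shares fewer than $\varepsilon n/2$ points with the remainder. Thus, if $|\mathbf Z\cap\mathbf Y|\ge\varepsilon n$, then $\mu$ contains at least $\varepsilon n/2$ true records. Items 3 and 4 of Lemma 5 give
$$\sum_{z\in\mu}f(z)\ge\frac{\varepsilon nN}{2w}-\frac{2n}{\varepsilon^2}M .$$
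Since $N\ge n^\eta$ with $\eta>1$, we have $M=o(N/w)$. This proves (10).

*Risk.* Let $g(x)=\langle S(\mu),\Psi(x)\rangle$. The attacker declares $H_1$ if
$$U=\sum_{i=1}^ng(X_i)\ge kn\sqrt N .$$
Under $H_0$ and given $\mathbf Z$, the statistic $U$ has mean zero and variance $n\|S(\mu)\|^2=O(kn^2N)$. The false alarm probability is therefore $O(1/k)$.

Under $\mathbb P_{1|\sigma}$, condition on $(Y^n,\mathbf Z)$. Because the mechanism is blind, the $X_i$ are independent with densities $L(\cdot,Y_{\sigma_i})$. By (8), (9) and (10), the conditional mean of $U$ is
$$\rho^k\sum_{z\in\mu}f(z)\ge\eta^{k/2}e^{-o(k)}\,n\sqrt N\ge2kn\sqrt N .$$
Gaussian hypercontractivity [25] gives $\|g\|_4^2\le3^k\|g\|_2^2$ for a polynomial of degree $k$. The conditional variance is therefore at most
$$n\int g^2\bar L\,dP\le n\big(\|g\|_2^2+\|g\|_4^2\,\|\bar L-1\|_2\big)\le2n\|S(\mu)\|^2=O(kn^2N).$$
Chebyshev's inequality bounds the missed detection probability by $O(1/k)+o(1)$, uniformly in $\sigma$. Since $k\to\infty$, the risk vanishes. ∎

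## A Omitted Proofs from Section 4

*Proof of Lemma 1.* Let $h=(h_0,\dots,h_{D-1})^{\mathsf T}$. Define $\varphi(x)=x$ for $0\le x\le1$ and $\varphi(x)=2\sqrt x-1$ for $x>1$. This function is continuously differentiable, with $\varphi'(x)=1/\max\{1,\sqrt x\}$. Over positive definite matrices $B$, maximize
$$\ln\det B-D\int\varphi(h^{\mathsf T}Bh).$$
Since $\varphi(x)\ge2\sqrt x-1$ and the $h_j$ are linearly independent, the integral grows at least linearly in $\|B\|^{1/2}$. The objective therefore tends to $-\infty$ as $\|B\|\to\infty$. It also does so as $\det B\to0$. Hence a maximizer exists.

At the maximizer, put $\nu=\max\{1,(h^{\mathsf T}Bh)^{1/2}\}$. Stationarity gives $B^{-1}=D\int hh^{\mathsf T}/\nu$. The vector $u=\sqrt D\,B^{1/2}h$ then satisfies $\int uu^{\mathsf T}/\nu=\mathbf I_D$. It also satisfies $\|u\|^2\le D\nu^2$, with equality wherever $\nu>1$. Taking traces gives $D\ge D\int_{\{\nu>1\}}\nu$, so $\int\nu\le2$. ∎

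*Proof of Lemma 2.* First let $k=1$ and drop the subscripts. Take a Poisson process of points $(y,x)\in\mathcal Y\times(0,\infty)$ with intensity $Q\otimes\mathrm{Leb}$.

Among the points with $\ell(y)>0$, the pairs $(y,x/\ell(y))$ form a Poisson process with intensity $\ell Q\otimes\mathrm{Leb}$. Its lowest point $(Y,\xi)$ has independent coordinates with laws $\ell Q$ and $\mathrm{Exp}(1)$. Given this point, the remaining original points form a Poisson process on $\{x>\xi\ell(y)\}$.

The points with $x\le\Lambda(y)$ project to $\mathrm{Poi}(\Lambda_+)$. Unless $\xi\ell(Y)>\Lambda(Y)$, this projection consists of $Y$ together with a conditionally independent $\mathrm{Poi}((\Lambda-\xi\ell)_+)$. The exceptional probability is
$$\int_{\{\ell>0\}}\ell\,e^{-\Lambda_+/\ell}=\mathbb E\int(\xi\ell-\Lambda_+)_+=\mathbb E\int(\Lambda-\xi\ell)_--\int\Lambda_- .$$

For general $k$, apply this bound at step $j$ with $\Lambda-\sum_{i<j}\xi_i\ell_i$ in place of $\Lambda$, conditionally on $(Y_i,\xi_i)_{i<j}$. The errors telescope to $\mathbb E\int(\Lambda-G)_--\int\Lambda_-$. ∎

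## B Omitted Proofs from Section 5

**Lemma 6.** *If $k\ge2$ is even and $d\ge8k$, then $NG_k(t)\ge-7^k\sqrt N$ for all $t\in[-1,1]$.*

*Proof.* The zeros $\pm t_1,\dots,\pm t_{k/2}$ of $G_k$ are the eigenvalues of its Jacobi matrix. This tridiagonal matrix has zero diagonal, and its squared off-diagonal entries are
$$\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac jd,\qquad1\le j<k .$$
Hence $t_i^2\le4k/d\le\frac12$.

Write $G_k(t)=\prod_i(t^2-t_i^2)/(1-t_i^2)$. This product is nonnegative when $t^2\ge4k/d$. Otherwise its absolute value is at most $(8k/d)^{k/2}$. Since $N\le(2ed/k)^k$, we obtain $NG_k\ge-(16e)^{k/2}\sqrt N\ge-7^k\sqrt N$. ∎

*Proof of Lemma 5.* We have $\mathbb E\|S(\mathbf Y)\|^2=nN$ and
$$\mathbb E\|\bar L-1\|_2^2=\frac{(1-\rho^2)^{-d}-1}{n}\le\frac{e^{O(k)}}n .$$
Since $k\to\infty$ and $k=o(\ln n)$, Markov's inequality proves item 1.

Because $d/\ln n\to\infty$, with probability $1-o(1)$ we have $\|Y_j\|^2=(1+o(1))d$ uniformly in $j$. Also $\mathbb E\|Y\|^{2k}=\prod_{i<k}(d+2i)=d^ke^{o(k)}$. Thus $\omega(Y_j)\in[1/w,w]$ for all $j$, for some deterministic $w=e^{o(k)}$. Condition on norms with this property. The directions remain independent and uniform.

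The diagonal terms of $\sum_jf(Y_j)$ total at least $nN/w$. The off-diagonal terms, grouped by unordered pairs, are centered and uncorrelated, with total variance at most $2n^2w^2N$. By Chebyshev's inequality, item 2 fails with probability at most $8w^4/N\to0$.

For fixed $z$, the summands of $f(z)$ are independent and centered, and each has variance at most $w^2N$. By Lemma 6, they lie in $[-w7^k\sqrt N,\ wN]$. Set
$$x=d\ln(3nNk^2)+2\ln n,\qquad M=w\big(\sqrt{2nNx}+7^k\sqrt N\,x+1\big).$$
By (8), $M=\sqrt{nN}\,N^{o(1)}$. Bernstein's inequality gives $\mathbb P\{f(z)<-M+w\}\le e^{-x}$.

Markov's inequality for polynomials gives $|G_k'|\le k^2$ on $[-1,1]$, so $f$ is $nwNk^2$-Lipschitz on the unit sphere. The sphere has a $1/(nNk^2)$-net with at most $(3nNk^2)^d$ points. A union bound over this net proves item 3.

Finally, $f(Y_j)$ equals $\omega(Y_j)N$ plus a sum over $i\ne j$. Given $Y_j$, the same Bernstein bounds apply to that sum. Use the parameter $x$ for its lower tail and $2\ln n$ for its upper tail. A union bound over $j$ proves item 4. ∎

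## C Proof of Corollary 1

Put $\alpha=2\beta-1$ and $F(t)=H(t)-t\ln(1/\rho^2)$. By strict concavity, $F>0$ on $(0,t_\rho)$. If $\rho<\frac12$, then $F$ is negative and decreasing on $(t_\rho,1]$.

*Achievability.* If $\rho\ge\frac12$ or $2^d\le n^{\alpha/2}$, take $D=2^d$. Then $\tau_D=0$ and $D\le n^{\alpha-\Omega(1)}$.

Otherwise, $d=\Omega(\ln n)$. Choose $t\in(t_\rho,\frac12)$ with $H(t)\le(1+\delta)H(t_\rho)$, and let $D$ count the parities of at most $td$ bits. Then
$$D\le e^{dH(t)}\le n^{(1-\delta^2)\alpha},\qquad\tau_D\le\sum_{j>td}e^{dF(j/d)}\le de^{dF(t)}=n^{-\Omega(1)}.$$
In each case, Theorem 3 with $m=n^\beta$ gives $R^*\to1$.

*Converse.* Choose $\alpha'\in(\alpha,1)$ and $t\in(0,t_\rho)$ with $\alpha'/H(t)<(1+\delta)\alpha/H(t_\rho)$. For large $n$, the attacker can keep exactly $d'=\lceil\alpha'\ln n/H(t)\rceil\le d$ features. Let
$$N=\binom{d'}{\lfloor td'\rfloor}=n^{\alpha'+o(1)}.$$
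Then $\lambda_N\ge\rho^{td'}$, so $N\lambda_N^2\ge e^{d'F(t)-o(d')}\to\infty$. Parities satisfy the pointwise bounds of Theorem 4 with $A=1$. Its remaining conditions hold for $m=n^\beta$, because $\alpha<\alpha'<1$ and $d'=O(\ln n)$. Hence $R^*\to0$. ∎
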